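# Limit Cycles and Chaos in a Competitive Tri-Virus SIS Networked Model with Two Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limiting behavior of the networked susceptible-infected-susceptible (SIS) model with three competing viruses. Unlike the bi-virus system, this system is known not to be monotone. We show that the loss of monotonicity produces attracting oscillations and chaos already on two nodes, the smallest size possible. For every $n\ge2$, we construct tri-virus systems on $n$ nodes, with unit healing rates and positive infection rates, whose Poincaré maps approximate the singular Hénon family to any order. Consequently, an open set of parameters yields a stable limit cycle on which all three viruses persist, another open set yields an attractor with positive entropy, and a set that is not Lebesgue null yields an SRB measure. On two nodes, no Hopf bifurcation creates these attractors: no equilibrium has a nonzero imaginary eigenvalue, and a stable equilibrium exists whenever all equilibria are nondegenerate. Finally, normalizing the healing rates to one preserves local exponential stability of equilibria when $n=2$, and can fail to do so for every $n\ge3$.

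**Key words.** Epidemic processes, competing viruses, limit cycles, strange attractors.

## 1. Introduction

Strains of a virus, rival opinions, and rival products all compete for the same individuals. The multi-competitive networked SIS model [15] describes such competition in a population divided into $n$ nodes. A basic question about this model is whether infection levels must settle to an equilibrium.

For two viruses, the answer is essentially yes. The bi-virus system is monotone, and for generic parameters almost every trajectory converges to an equilibrium [19]; see [1] for the equilibria that can occur. Gracy, Ye, Anderson, and Uribe [7, Theorem 1] proved that the tri-virus system is not monotone, by finding a negative cycle in the signed graph of its Jacobian. This test excludes orthant orders, but it does not tell us what trajectories do. Accordingly, [7] asks whether limit cycles exist, and notes that chaos is not ruled out. It also asks whether normalizing the healing rates to one preserves the stability of equilibria, as it does for two viruses.

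Two nodes would seem an unlikely setting for such behavior, since generically no equilibrium on two nodes contains all three viruses [7, Proposition 6]. Oscillations are known in related models with further ingredients, such as partial cross-immunity [6] or adaptive social distancing [4]. For a single virus with migration along a path of patches, a minimal network size for instability is found in [13]. The model studied here has none of these ingredients.

This paper makes the following contributions.

i) For every $n\ge2$, Poincaré maps of tri-virus systems with unit healing rates approximate the singular Hénon family to any order; see Theorem 1.

ii) For every $n\ge2$, suitable parameters give stable limit cycles or chaotic attractors on which all three viruses persist. On an open set of parameters, the system is not monotone for any solid cone, in any coordinates; see Corollary 1. Three viruses and two nodes are both minimal; see Remark 1.

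iii) On two nodes, Hopf bifurcations are impossible, a stable equilibrium exists generically, and normalizing the healing rates preserves local exponential stability; see Theorem 2. For every $n\ge3$, normalization can change stability; see Theorem 3.

Several ideas used below come from elsewhere. That oscillations can sustain more competitors than an equilibrium is a theme of [2, 11], and heteroclinic cycles among competitors go back to [14]. Lemma 1 is a version of Shilnikov's analysis of the passage near a saddle [17]. Rescaling a return map to a quadratic family is standard in homoclinic bifurcation theory [16]. The SRB measures are supplied by a theorem of Wang and Young [18].

**Paper Outline.** Section 2 presents the model and two tools. Section 3 states the main theorem and derives its consequences. Section 4 constructs a heteroclinic cycle, and Section 5 proves the main theorem by perturbing it. Section 6 treats equilibria, and Section 7 concludes. The proof of Lemma 1 is in the Appendix.

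**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the vector of ones. The relation $x\gg y$ means strict inequality in every entry, and $\rho(M)$ is the spectral radius of $M$. A matrix is Metzler if its off-diagonal entries are nonnegative, and Hurwitz if its eigenvalues have negative real parts. Results of [7] are numbered as in its March 2023 arXiv version.

## 2. Problem Formulation

### 2.1. Model

Let $x_i^k$ be the fraction of node $i\in[n]$ infected with virus $k\in[3]$. Put $s=\mathbf 1-x^1-x^2-x^3$ and $S=\operatorname{diag}(s)$. The tri-virus system is

$$\dot x^k=(SB^k-D^k)x^k,\qquad k\in[3],\tag{2.1}$$

on the set $\mathcal D=\{x: x^k\ge0,\ s\ge0\}$. Here $D^k=\operatorname{diag}(\delta_i^k)$ holds the healing rates and $B^k=[\beta^k_{ij}]$ the infection rates.

### 2.2. Assumptions

**Assumption 1.** Each $D^k$ is positive diagonal, and each $B^k$ is nonnegative and irreducible.

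Under this assumption, $\mathcal D$ and its interior are positively invariant. At an equilibrium, $s\gg0$, and each $x^k$ is either zero or strictly positive. A single virus has at most one nonzero equilibrium. See [7, Section 2] and [12]. An equilibrium is *nondegenerate* if its Jacobian is nonsingular. For almost all parameters, every equilibrium is nondegenerate [7, Proposition 4].

### 2.3. Preliminary lemmas

A *weight* on $[0,T]$ is a function $\exp(-\alpha t-\alpha'(T-t))$, where $\alpha,\alpha'\ge0$ are independent of $T$ and not both zero. Given a finite list $\xi(t)$ of weights, consider

$$\dot r=Ar+F(r,b,\xi(t)),\qquad \dot b=Nb+G(r,b,\xi(t)),\qquad 0\le t\le T.\tag{2.2}$$

Letting $T\to\infty$ with $t$ fixed gives the *entry system*. Measuring time from $T$ and letting $T\to\infty$ gives the *exit system*.

**Lemma 1.** *Suppose that $A$ is Hurwitz, that $e^{Nt}$ converges as $t\to\infty$, and that $F,G$ are polynomial, with $F(r,b,0)=O(|r|^2)$ and $G(0,b,0)=0$. Suppose that the entry solution starting at $U_0$ tends to $(0,b_*)$ as $t\to+\infty$. Then exactly one exit solution tends to $(0,b_*)$ as $t\to-\infty$; we call it the continuation of $U_0$. If it is defined up to time $0$, then on a neighborhood of $U_0$:*

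*i) every point has a continuation defined up to time $0$, and $b_*$ depends continuously on the point;*

*ii) solutions of (2.2) are bounded on $[0,T]$, uniformly for large $T$;*

*iii) the time-$T$ map of (2.2) converges, with all derivatives, to the map sending each point to the value of its continuation at time $0$.*

An *SRB measure* is an invariant probability measure that has a positive Lyapunov exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds. We use the following special case of the main theorem of [18, Section 1].

**Lemma 2** (Wang and Young). *Let $X$ be the product of a compact interval $\mathcal I$ and a closed unit ball. Let $F_a:X\to\operatorname{int}\mathcal I$ be a $C^3$ family for which each $f_a=F_a(\cdot,0)$ has a single critical point, located at $0$ and nondegenerate. Suppose that at some interior parameter $a^*$:*

*i) $f_{a^*}$ has negative Schwarzian derivative and only repelling periodic orbits;*

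*ii) some iterate $f_{a^*}^j(0)$ is a fixed point, whose continuation $w_a$ satisfies $\frac{d}{da}(f_a^j(0)-w_a)\ne0$ at $a^*$;*

*iii) $\partial F_{a^*}/\partial Y_1\neq0$ at $(w,Y)=(0,0)$.*

*Then every family of embeddings $X\to X$ that is sufficiently $C^3$-close to $(F_a,0)$, jointly in $(a,w,Y)$, has an SRB measure for a set of $a$ of positive Lebesgue measure.*

### 2.4. Problem Statements

i) For which $n$ can (2.1) have stable limit cycles or chaotic attractors?

ii) Can (2.1) fail to be monotone for all cone orders, and not only for orthant orders?

iii) For which $n$ does replacing $(D^k,B^k)$ by $(I,(D^k)^{-1}B^k)$ preserve the stability of equilibria?

## 3. Oscillations and chaos in the tri-virus system

Let $\mathcal X=[-\frac{21}{20},\frac{21}{20}]\times\{Y\in\mathbb R^{3n-2}:|Y|\le1\}$, and define

$$H_a(w,Y)=\big(1-aw^2+\tfrac1{100}Y_1,\ 0\big),\qquad a\in[\tfrac12,\tfrac95].$$

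This is the Hénon family with zero Jacobian. Each $H_a$ maps $\mathcal X$ into its interior.

**Theorem 1.** *Let $n\ge2$, $\ell\ge1$, and $\eta>0$. There is a smooth family of systems (2.1), indexed by $a\in[\frac12,\frac95]$, with $D^k=I$ and $B^k\gg0$, and a smooth family of cross-sections in $\operatorname{int}\mathcal D$, each parametrized by $\mathcal X$, such that the first-return maps are embeddings $\Pi_a:\mathcal X\to\operatorname{int}\mathcal X$ and*

$$\|\Pi_a-H_a\|_{C^\ell}<\eta,$$

*where the norm is taken jointly in $(a,w,Y)$.*

The proof is given in Sections 4 and 5.

Call a partial order $\preceq$ on $\mathcal D$ *solid* if it is closed and every $x\in\operatorname{int}\mathcal D$ is a limit of points $y$ such that $x'\preceq y$ for all $x'$ near $x$. This includes the order defined by any closed convex pointed cone with nonempty interior, after any homeomorphic change of coordinates.

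**Corollary 1.** *Let $n\ge2$. The following hold in the space of all positive healing and infection rates, and also in its subset where $D^k=I$ for all $k$.*

*i) On a nonempty open set of parameters, (2.1) has an exponentially stable nonconstant periodic orbit in $\operatorname{int}\mathcal D$, and its flow preserves no solid order.*

*ii) On a nonempty open set of parameters, (2.1) has an attractor in $\operatorname{int}\mathcal D$ on which a Poincaré map has positive topological entropy.*

*iii) On a set of parameters that is not Lebesgue null, (2.1) has an attractor in $\operatorname{int}\mathcal D$ on which a Poincaré map has an SRB measure.*

*Proof.* Apply Theorem 1 with $\ell=3$ and small $\eta$. Its conclusion persists under small changes of all the rates. The orbits through $\bigcap_j\Pi_a^j(\mathcal X)$ form an attractor in $\operatorname{int}\mathcal D$.

*Proof of statement i).* The map $H_{1/2}$ fixes $(\sqrt3-1,0)$, with multipliers $1-\sqrt3$ and $0$. This attracting fixed point persists and gives a periodic orbit $\mathcal O$.

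For the second claim we recall a classical argument [8, 9]. Suppose the flow $\phi_t$ preserves a solid order. Take $x\in\mathcal O$, and $y$ in the basin of $\mathcal O$ with $x'\preceq y$ for all $x'$ near $x$. Along multiples of the period, the orbit of $y$ converges to some $y^*\in\mathcal O$. Thus some $x'\in\mathcal O$ satisfies $x'\preceq y^*$ and $x'\ne y^*$. Write $y^*=\phi_t(x')$ with $t>0$. Then $y^*\preceq\phi_{jt}(x')$ for all $j\ge1$, and a subsequence of these points tends to $x'$. Hence $y^*\preceq x'$, a contradiction.

*Proof of statement ii).* The first coordinate of $H_{9/5}^2$ is below $-0.74$ when $|w|=0.05$, and above $0.96$ when $|w|=0.7$. Consider the two disjoint strips given by $0.05\le|w|\le0.7$. Under $\Pi_{9/5}^2$, a curve crossing either strip has an image containing curves that cross both. Every itinerary through the two strips is therefore realized, and $\Pi_{9/5}^2$ has entropy at least $\log2$.

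*Proof of statement iii).* Let $f_a(w)=1-aw^2$, and let $a^*\in(\frac32,\frac85)$ solve $a^3-2a^2+2a-2=0$. Then $f_{a^*}^3(0)=a^*-1$ is a repelling fixed point. A real nonrepelling cycle would attract the critical point, so there is none. At $a^*$,

$$\frac{d}{da}f_a^3(0)=-(a-1)(3a-1)<-1,\qquad \Big|\frac{dw_a}{da}\Big|=\frac{w_a^2}{1+2aw_a}<1.$$

Thus Lemma 2 applies to $\Pi_a$. It also applies to every small translate of our curve in parameter space. By Fubini's theorem, the resulting parameters do not lie in a null set. ∎

**Remark 1.** Both sizes are minimal. With at most two viruses, the system is monotone, which excludes stable limit cycles, and generically almost every trajectory converges [19]. With one node, $(\log x^k)/\beta^k-(\log x^l)/\beta^l$ is affine in time for any two viruses that are present. Hence viruses with non-maximal $\beta^k/\delta^k$ die out, as in [3], and the dynamics of the others are one-dimensional.

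**Remark 2.** For $n=2$, almost every system in Corollary 1 has no equilibrium containing all three viruses [7, Proposition 6]. Thus the nonexistence of 3-coexistence equilibria does not imply that some virus dies out.

## 4. A heteroclinic cycle on two nodes

Let $n=2$ and $D^k=I$. For small $h>0$, set

$$B^1=\begin{bmatrix}2&\nu\epsilon_1\\ \epsilon_2&2\end{bmatrix},\qquad 
B^2=\begin{bmatrix}\frac12&\frac{171}{10(1-h)}\\[2pt] \frac{5h^2(1-h)}9&\frac2{1+h}-h^2\end{bmatrix},$$

and obtain $B^3$ from $B^2$ by exchanging the two nodes. Here $\nu>0$, and $\epsilon_1,\epsilon_2$ will be very small. With $x^1=(p,q)$, $x^2=u$, and $x^3=v$, the system is

$$\begin{aligned}\dot p&=(2s_1-1)p+\nu\epsilon_1s_1q,&\qquad \dot u&=(SB^2-I)u,\\ \dot q&=(2s_2-1)q+\epsilon_2s_2p,& \dot v&=(SB^3-I)v.\end{aligned}\tag{4.1}$$

In this section $\epsilon_1=\epsilon_2=0$. Virus 1 then splits in two, and there are four competitors $(z_1,z_2,z_3,z_4)=(p,u,q,v)$, indexed modulo 4. Each obeys an equation $\dot z_i=M_i(s)z_i$.

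Let $E_j$ be the equilibrium at which only $z_j$ is present. At $E_1$ we have $p=\frac12$, and at $E_2$ we have $u=\tilde u=(\frac9{10},\frac{1-h}2)$. Exchanging the nodes gives $E_3$ and $E_4$. The Jacobian $A_j$ of $z_j$ alone at $E_j$ is Hurwitz, because $A_1=-1$ and $A_2$ is Metzler with $A_2\tilde u\ll0$.

Let $\lambda_{ij}$ be the largest eigenvalue of $M_i$ at $E_j$, and fix a positive eigenvector $\zeta_{ij}$. With $\mu=\frac45$, the eigenvalues are:

| | $s$ | $p$ | $u$ | $q$ | $v$ |
|---|---|---|---|---|---|
| $E_1$ | $(\frac12,1)$ | $0$ | $g$ | $1$ | $-d$ |
| $E_2$ | $(\frac1{10},\frac{1+h}2)$ | $-\mu$ | $0$ | $h$ | $-f$ |
| $E_3$ | $(1,\frac12)$ | $1$ | $-d$ | $0$ | $g$ |
| $E_4$ | $(\frac{1+h}2,\frac1{10})$ | $h$ | $-f$ | $-\mu$ | $0$ |

This table defines $g$, $d$, and $f$. Since $\beta^2_{12}\beta^2_{21}=\frac{19}2h^2$, the number $\rho(SB^2)$ is within $O(h^2)$ of the larger diagonal entry of $SB^2$ at $E_1$, $E_3$, and $E_4$. Hence

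$$g=1+O(h),\qquad d=h+O(h^2),\qquad f=\tfrac34+O(h).\tag{4.2}$$

**Lemma 3.** *For small $h$ and each $j$, there is a solution $\gamma_j$ in $\mathcal D$, with only $z_j$ and $z_{j+1}$ present, that tends exponentially to $E_j$ as $t\to-\infty$ and to $E_{j+1}$ as $t\to+\infty$. Along it, $\dot z_{j+1}\gg0\gg\dot z_j$.*

*Proof.* By symmetry, take $j=1$ or $2$. In the $(z_j,z_{j+1})$ subsystem, $E_{j+1}$ is a hyperbolic sink, and $E_j$ is a hyperbolic saddle with one unstable eigenvalue $\lambda=\lambda_{j+1,j}$. The corresponding eigenvector is

$$\big(-(\lambda I-A_j)^{-1}\varphi,\ \zeta_{j+1,j}\big)$$

for some nonzero $\varphi\ge0$. Since $(\lambda I-A_j)^{-1}\gg0$, its first block is strictly negative.

Let $\gamma_j$ be the branch of the unstable manifold in this direction. Its velocity has the asserted signs near $E_j$. The velocity solves the variational equation, which is Metzler after the sign of $z_j$ is reversed, so these signs persist. Thus $\gamma_j$ converges to an equilibrium with $z_{j+1}\gg0$. It remains to show that $z_j=0$ there.

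Let $j=1$, and suppose $p>0$. Then $s_1=\frac12$. Also $s_2\le1/\beta^2_{22}\le\frac23$, so $u_2\ge\frac13$. This gives $u_1\ge s_1\beta^2_{12}u_2>1$, which is impossible.

Let $j=2$. Since $q>0$, we have $s_2=\frac12$. Hence $\rho(SB^2)\le1-d<1$, and $u=0$. ∎

Consider the linear equation $\dot z=M_i(s(t))z$ along $\gamma_j$. Its coefficients converge exponentially at both ends, so Levinson's theorem [5, Chapter 3] applies. For each $K^->0$ there is exactly one solution with

$$e^{-\lambda_{ij}t}z(t)\to K^-\zeta_{ij}\qquad(t\to-\infty),$$

and it is positive. Every positive solution satisfies

$$e^{-\lambda_{i,j+1}t}z(t)\to K^+\zeta_{i,j+1}\qquad(t\to+\infty)$$

with $K^+>0$. To see that $K^+\neq0$, pair $z$ with a positive left eigenvector of the limiting matrix. The logarithmic derivative of this scalar differs from $\lambda_{i,j+1}$ by an integrable function.

We call $K^-$ and $K^+$ the *incoming* and *outgoing amplitudes*. In particular, the component $z_{j+1}$ of $\gamma_j$ has a positive incoming amplitude, and $z_j$ has a positive outgoing amplitude.

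## 5. The Poincaré map near the cycle

Small positive $\epsilon_1,\epsilon_2$ break the cycle. We choose them so that, when $q$ invades $E_2$, the amount of $p$ seeded by $q$ is comparable to the amount of $p$ left over from $E_1$. Adding these two contributions folds the return map. The slow growth rate $h$ then stretches the fold by a factor of order $h^{-2}$.

### 5.1. Time scales and coordinates

Trajectories will spend a time $T_j+O(1)$ near $E_j$. We take $T_j=\tau_jL$, with $L$ large and $\tau_2=1$, and require

$$gT_3=dT_1+fT_2,\qquad gT_1=dT_3+fT_4,\qquad \mu T_2=T_3+hT_4.\tag{5.1}$$

By (4.2), the linear system for $(h\tau_1,\tau_3,h\tau_4)$ has a nonsingular limit as $h\to0$, with solution $(\frac3{140},\frac{27}{35},\frac1{35})$. Since $\frac45\cdot\frac1{35}>\frac3{140}$, for small $h$ all $\tau_j$ are positive and

$$\mu T_4>T_1+hT_2.\tag{5.2}$$

Set $\epsilon_1=e^{-\mu T_2}$ and $\epsilon_2=e^{-T_1-hT_2}$.

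Near $\gamma_4$ we use the variables $p$, $v$, $\hat u=e^{gT_1}u$, and $\hat q=q/\epsilon_2$. As $L\to\infty$, the vector field (4.1) in these variables converges, with all derivatives on compact sets, to the $(p,v)$ subsystem of Section 4 together with

$$\dot{\hat u}=(SB^2-I)\hat u,\qquad \dot{\hat q}=(2s_2-1)\hat q+s_2p.\tag{5.3}$$

Along $\gamma_4$, let $\hat u_*$ be the solution with incoming amplitude $1$. Let $\hat q_*>0$ be the solution that is bounded as $t\to-\infty$. Let $\hat q_0$ solve the homogeneous $\hat q$-equation, with $\hat q_0/\hat q_*\to1$ as $t\to+\infty$. Choose the time origin of $\gamma_4$ so that $\hat q_0(0)<2\hat q_*(0)$, and write $\gamma_4(0)=(p_*,v_*)$.

On the hyperplane $p=p_*$, define coordinates $(y,\chi,R)\in\mathbb R\times\mathbb R\times\mathbb R^3$ by

$$\hat u_2=e^y\hat u_{*,2}(0),\qquad \hat q=\hat q_*(0)+(e^\chi-1)\hat q_0(0),\qquad R=\Big(v-v_*,\ \frac{\hat u_1}{\hat u_2}-\frac{\hat u_{*,1}(0)}{\hat u_{*,2}(0)}\Big).$$

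On a compact set of $(y,\chi)$ with $e^\chi\ge\frac12$, these points lie in $\operatorname{int}\mathcal D$ when $R$ is small and $L$ is large.

### 5.2. The limiting return map

**Proposition 1.** *Fix a small $h$, and a compact set $\mathcal C$ of triples $(y,\chi,\nu)$ with $e^\chi\ge\frac12$ and $\nu>0$. On a neighborhood of $\mathcal C\times\{R=0\}$, the first return to $\{p=p_*,\ |v|\ge|v_*|/2\}$ is defined for large $L$ and is transversal. As $L\to\infty$, it converges with all derivatives to a map of the form $(y,\chi,R)\mapsto(y',0,0)$. When $R=0$, the value $y'$ is obtained by solving*

$$\begin{aligned}
y+g\Delta_1&=c_1,\\
\chi+\Delta_1+h\Delta_2&=c_2,\\
g\Delta_3&=d\Delta_1+f\Delta_2+c_3,\\
\Delta_3+h\Delta_4&=-\log\big(c_4e^{-\mu\Delta_2}+c_5\nu\big),\\
y'&=c_6-d\Delta_3-f\Delta_4.
\end{aligned}\tag{5.4}$$

*The constants $c_i$ depend only on $h$, and $c_4,c_5>0$.*

*Proof.* *Step 1: four long passages.* Divide the time interval of length $T_1+\dots+T_4$ into four consecutive stages. In stage $j$, let $t$ run over $[0,T_j]$, and write the three competitors other than $z_j$ as follows:

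| Stage | Next competitor | Waiting competitor | Previous competitor |
|---|---|---|---|
| 1 | $u=e^{-g(T_1-t)}b_u$ | $q=\epsilon_2e^{t}b_q$ | $v=e^{-dt}b_v$ |
| 2 | $q=e^{-h(T_2-t)}b_q$ | $v=e^{-dT_1-ft}b_v$ | $p=e^{-\mu t}b_p+\epsilon_1\pi$ |
| 3 | $v=e^{-g(T_3-t)}b_v$ | $p=\epsilon_1e^{t}b_p$ | $u=e^{-dt}b_u$ |
| 4 | $p=e^{-h(T_4-t)}b_p$ | $u=e^{-dT_3-ft}b_u$ | $q=e^{-\mu t}b_q+\epsilon_2\pi$ |

The auxiliary variable $\pi$ collects the seeding term. It starts at $0$ and solves

$$\dot\pi=(2s_1-1)\pi+\nu s_1q\quad\text{in stage 2},\qquad \dot\pi=(2s_2-1)\pi+s_2p\quad\text{in stage 4}.$$

Thus $b_p$ in stage 2 and $b_q$ in stage 4 solve homogeneous equations.

Let $r$ consist of the deviation of $z_j$ from its value at $E_j$, together with $\pi$ when it occurs. Let $b$ consist of the three $b$-variables and the constant $\nu$.

By (5.1), all the coefficients in the table are weights, as are $\epsilon_1$ and $\epsilon_2$. The seeding terms in the equations for $b_q$ (stages 1, 2) and $b_p$ (stages 3, 4) carry the factors

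$$e^{-t},\qquad e^{-T_1-ht},\qquad e^{-t},\qquad e^{-T_3-ht},$$

respectively, and these are weights too. Hence each stage has the form (2.2), with polynomial $F$ and $G$. The matrix $A$ has blocks $A_j$ and, for $\pi$, $-\mu$. The matrix $N$ has blocks $M_i(s(E_j))-\lambda_{ij}I$ and $0$, so $e^{Nt}$ converges. When all weights are set to zero, $s-s(E_j)$ is linear in $r$ and the seeding terms vanish. So the structural hypotheses of Lemma 1 hold.

By (5.1), the coefficients at the end of each of the first three stages agree with those at the start of the next. The changes of variables between these stages are therefore affine and independent of $L$. In particular, stage 3 starts with $b_p$ equal to the final value of $b_p+\pi$ in stage 2. At the end of stage 4,

$$\hat u=b_u,\qquad \hat q=\pi+(e^{-\mu T_4}/\epsilon_2)\,b_q,$$

and the last coefficient tends to zero by (5.2).

*Step 2: the limiting solutions.* Undo the factors $e^{\lambda_{ij}t}$. The exit system of stage $j$ and the entry system of stage $j+1$ then become the same autonomous system. It consists of the $(z_j,z_{j+1})$ subsystem, which drives linear equations $\dot z=M_i(s)z$ for the other two rescaled competitors. Only two of these linear equations have a forcing term:

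- for $j=2$, the variable $\hat p=p/\epsilon_1$ solves $\dot{\hat p}=(2s_1-1)\hat p+\nu s_1q$;
- for $j=4$, the variable $\hat q$ solves (5.3), and the exit solution has $\hat q=\pi$.

Suppose that the entry solution of stage $j$ tends to $(0,b_*)$, with each competitor's block of $b_*$ a positive multiple of $\zeta_{ij}$. We can write down its continuation. The pair $(z_j,z_{j+1})$ is $\gamma_j(t-\theta_j)$, where $\theta_j$ is fixed by the limiting amplitude of $z_{j+1}$. The other two competitors have prescribed incoming amplitudes, and $\pi$ is the solution that is bounded as $t\to-\infty$.

This solution exists for all time. By Lemma 3 and the discussion following it, the resulting entry solution of stage $j+1$ converges, again with positive amplitudes. Variation of constants gives the same conclusion for the two forced equations, since their forcing is positive and bounded.

A starting point with $R=0$ follows $\gamma_4$, so Lemma 1 applies four times in succession. By compactness, it applies on a neighborhood of $\mathcal C\times\{R=0\}$. The final exit solution always has the form

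$$(p,v)=\gamma_4(t-\theta_4),\qquad \hat u=e^{y'}\hat u_*(t-\theta_4),\qquad \hat q=\hat q_*(t-\theta_4).$$

It crosses $p=p_*$ transversally at $t=\theta_4$, at the point $(y',0,0)$. The implicit function theorem, together with the convergence of the vector field near $\gamma_4$, gives a return map that converges with all derivatives.

This is the first return. Indeed, by Lemma 1 ii), $|v|\le Ce^{-dt}$ in stage 1, $v$ is exponentially small in $L$ in stage 2, $p$ is exponentially small in $L$ in stage 3, and $p\le Ce^{-h(T_4-t)}$ in stage 4. So the section can be met only within a bounded time of the two ends. There the solution stays close to the $(p,v)$ subsystem orbit $\gamma_4$, along which $\dot p>0$, and it crosses once at each end.

*Step 3: matching amplitudes.* Let $R=0$, $\theta_0=0$, and $\Delta_j=\theta_j-\theta_{j-1}$. Measure amplitudes in the time variable of the connection being followed. In stage $j$, the entry and exit solutions have the same limit $b_*$, so for $i\ne j$,

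$$K^-\ \text{on }\gamma_j\;=\;e^{\lambda_{ij}\Delta_j}\cdot\big(K^+\ \text{on }\gamma_{j-1}\big).$$

On $\gamma_j$, the outgoing amplitude of $z_j$ and the incoming amplitude of $z_{j+1}$ are constants. For an unforced linear equation, $K^+$ is a constant multiple of $K^-$. For $\hat p$ on $\gamma_2$, we have $K^+=cK^-+c'\nu$ with $c,c'>0$. Initially, the outgoing amplitudes of $\hat u$ and $\hat q$ are constant multiples of $e^y$ and $e^\chi$.

Now follow $u$ through stage 1, $q$ through stages 1–2, $v$ through stages 1–3, $p$ through stages 2–4, and $u$ through stages 3–4. Taking logarithms gives the five lines of (5.4), in that order. ∎

### 5.3. Proof of Theorem 1

*Two nodes.* Introduce

$$Z=\mu\Delta_2+\log(c_5\nu/c_4),\qquad\text{where}\quad \Delta_2=\frac{y-g\chi}{gh}+\text{const}.$$

We use $(Z,\chi,R)$ as coordinates. From (5.4), up to additive constants,

$$g\Delta_3=(f-dh)\Delta_2-d\chi,\qquad hy'=(f-dh)\Delta_3+f\log(c_4e^{-\mu\Delta_2}+c_5\nu).$$

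The image point has $\chi=0$. Therefore, for $R=0$,

$$Z'=\Lambda\psi(Z)-\Gamma\chi+\big(1+\Lambda(1-\kappa)\big)\log\nu+c_7,\tag{5.5}$$

where $c_7$ depends only on $h$, and

$$\psi(Z)=\log(1+e^{-Z})+\kappa Z,\qquad \Lambda=\frac{\mu f}{gh^2},\qquad \kappa=\frac{(f-dh)^2}{\mu fg},\qquad \Gamma=\frac{\mu d(f-dh)}{g^2h^2}.$$

By (4.2), $\kappa\to\frac{15}{16}$ and $h\Gamma\to\frac35$ as $h\to0$. Hence $\psi$ has a critical point $Z_*=\log\frac{1-\kappa}\kappa$, with $\psi''(Z_*)=\kappa(1-\kappa)$ bounded away from zero. Its higher derivatives do not depend on $h$ and are bounded. Put

$$\sigma=\frac{2}{\Lambda\kappa(1-\kappa)}=O(h^2).$$

The coefficient of $\log\nu$ in (5.5) is positive. So we can choose $\nu=\nu(a)$ smoothly such that $(Z,\chi)=(Z_*,0)$ is sent to $Z'=Z_*-a\sigma$. Parametrize the section by

$$Z=Z_*-a\sigma w,\qquad \chi=\frac{a\sigma}{100\,\Gamma}\,Y_1,\qquad R=\eta'(Y_2,Y_3,Y_4).$$

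Note that $\chi=O(h^3)$, so $e^\chi\ge\frac12$. Taylor's formula turns (5.5) into

$$w'=1-aw^2+\tfrac1{100}Y_1+O(h^2),$$

where the remainder is $O(h^2)$ in $C^\ell$, jointly in $(a,w)$.

First fix $h$ so small that this remainder is less than $\eta/4$. Next fix $\eta'$ so small that the dependence of the limiting map on $R$ contributes less than $\eta/4$. Finally, take $L$ large and apply Proposition 1. We obtain $\|\Pi_a-H_a\|_{C^\ell}<\eta$. We may assume $\eta$ is small, so that $\Pi_a(\mathcal X)\subset\operatorname{int}\mathcal X$. A transversal first-return map is an injective local diffeomorphism, so $\Pi_a$ is an embedding.

*More nodes.* For $n>2$, give each $B^k$ zero columns beyond the second, and let each row $i\ge3$ be a copy of row 1. The first two nodes are unaffected. The differences $W_i^k=x_i^k-x_1^k$ satisfy

$$\dot W_i^k=-W_i^k-(B^kx^k)_1\sum_{l=1}^3W_i^l.$$

At each $E_j$ this linear system is Hurwitz, so $W$ can be appended to $r$ in every stage. By uniqueness in Lemma 1, $W=0$ on every continuation. Thus the return map acts on $W$ by a matrix that depends only on the two-node data and tends to zero in $C^\ell$ as $L\to\infty$.

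Because this action is linear, we may rescale $W$ by any constant after $L$ is fixed. We do so to place the section in $\operatorname{int}\mathcal D$, and use $W$ for the remaining $3(n-2)$ coordinates of $Y$. Finally, replace the zero entries of the $B^k$ by a sufficiently small positive number. The strict $C^\ell$ bound persists. ∎

## 6. Stability of equilibria on two and on more nodes

A *rescaling* replaces $(D^k,B^k)$ by $(C^kD^k,C^kB^k)$, with each $C^k$ positive diagonal. It leaves the equilibria unchanged and multiplies each Jacobian on the left by a positive diagonal matrix. Normalizing the healing rates to one is a special case.

**Theorem 2.** *Consider (2.1) with $n=2$, under Assumption 1.*

*i) At every equilibrium, each eigenvalue of the Jacobian with nonnegative real part is real.*

*ii) Local exponential stability of an equilibrium is invariant under rescaling.*

*iii) If all equilibria are nondegenerate, at least one is locally exponentially stable.*

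*Proof of statement i).* At an equilibrium, put $M^k=SB^k-D^k$ and $F^k=\operatorname{diag}(B^kx^k)$. The linearization is

$$\dot\xi^k=M^k\xi^k-F^k\sum_l\xi^l.$$

It is block triangular. Each absent virus contributes a $2\times2$ Metzler block $M^k$, which has real eigenvalues. Let $J_+$ be the block of the viruses that are present, if there are any. For these viruses $M^kx^k=0$, so

$$M^k=\begin{bmatrix}-a_k&b_k\\ c_k&-d_k\end{bmatrix},\qquad a_k,b_k,c_k,d_k>0,\qquad \det M^k=0.$$

We have

$$\det(\lambda I-J_+)=\det\Big(I+\sum_k(\lambda I-M^k)^{-1}F^k\Big)\prod_k\det(\lambda I-M^k).$$

So the nonzero eigenvalues of $J_+$ in the closed right half-plane are, with multiplicity, the zeros there of $\det Q$, where

$$Q(\lambda)=\lambda I+\sum_k\frac1{\lambda+a_k+d_k}\begin{bmatrix}\lambda+d_k&b_k\\ c_k&\lambda+a_k\end{bmatrix}F^k.$$

Let $\operatorname{Re}\lambda\ge0$ and $\operatorname{Im}\lambda>0$. Then $Q_{11}$ and $Q_{22}$ lie in the open first quadrant, while $Q_{12}$ and $Q_{21}$ lie in the open fourth quadrant. Hence $\operatorname{Im}\det Q>0$, which proves i).

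For real $\lambda>0$, all entries of $Q$ are positive. The diagonal entries have positive derivative and the others have negative derivative. Thus $(\det Q)'>0$, and $J_+$ has at most one positive eigenvalue, counted with multiplicity.

*Proof of statement ii).* Join the two systems by a path of rescalings. If the Jacobian is Hurwitz at one end, it is nonsingular along the path. By i), no eigenvalue reaches the imaginary axis.

*Proof of statement iii).* We use the perturbation argument behind Hofbauer's index theorem [10]. Add $\epsilon\mathbf 1$ to the vector field. For small $\epsilon>0$, the new field points strictly into the convex set $\mathcal D$, so its negative has degree one. Its zeros lie near the original equilibria and are nondegenerate. Hence some zero $x_\epsilon\in\operatorname{int}\mathcal D$ has $\det(-J)>0$, where $J$ is the Jacobian.

At $x_\epsilon$ we have $M^kx^k_\epsilon\ll0$, so each $M^k$ is Hurwitz. Let $\epsilon\to0$ along a convergent subsequence. By nondegeneracy, the limiting equilibrium has $\det(-J)>0$, and $M^k$ is Hurwitz for each absent virus. Thus $J_+$ has an even number of positive eigenvalues, and hence none. By i), $J$ is Hurwitz. ∎

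The proof does not use that there are exactly three viruses. It also shows that, for generic parameters, the two-node attractors of Corollary 1 coexist with a stable equilibrium.

**Theorem 3.** *For every $n\ge3$, there is a system (2.1) with $D^k=I$ and $B^k\gg0$ that has a locally exponentially stable equilibrium in $\operatorname{int}\mathcal D$ with the following property. Replacing $(D^3,B^3)$ by $(\tau I,\tau B^3)$ makes the equilibrium unstable for small $\tau>0$, and gives it a nonzero imaginary eigenvalue for some $\tau\in(0,1)$.*

*Proof.* Let

$$\Omega=\frac16\begin{bmatrix}2&4&0\\2&2&2\\3&0&3\end{bmatrix}.$$

Let $\Omega^\epsilon$ be positive row-stochastic $3\times n$ matrices that tend to $[\Omega\ \ 0]$ as $\epsilon\to0$. Put $\bar x^k_i=\frac12$ if $i=k$, and $\bar x^k_i=\epsilon$ otherwise. Define

$$\beta^k_{ij}=\frac{\bar x^k_i\,\Omega^\epsilon_{kj}}{\bar s_i\,\bar x^k_j}.$$

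Then $\bar x$ is an equilibrium. In the variables $\xi_i^k=x_i^k/\bar x_i^k-1$, its linearization is

$$\dot\xi^k_i=\sum_j\Omega^\epsilon_{kj}\xi^k_j-\xi_i^k-\frac1{\bar s_i}\sum_l\bar x_i^l\xi_i^l.$$

As $\epsilon\to0$, this tends to $\dot\xi_i^k=m_k-\xi_i^k-y_i$. Here $m_k=\sum_{j\le3}\Omega_{kj}\xi_j^k$, while $y_i=\xi_i^i$ for $i\le3$ and $y_i=0$ otherwise. The six independent variables $(m,y)$ satisfy

$$\dot m=-\Omega y,\qquad \dot y=m-2y,$$

and $\dot\xi=-\xi$ where they vanish. So the eigenvalues are $-1$ and $-1\pm\sqrt{1-\omega}$, with $\omega$ an eigenvalue of $\Omega$. These values of $\omega$ are $1$ and $(1\pm i\sqrt7)/12$. All satisfy $|1-\omega|<1$, so the Jacobian is Hurwitz for small $\epsilon$.

The same calculation applies to the principal submatrix for viruses 1 and 2, with $\Omega$ replaced by its leading $2\times2$ block. That block has the eigenvalue $(1-\sqrt2)/3<0$, so the submatrix has an eigenvalue with positive real part for small $\epsilon$. Fix such an $\epsilon$.

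As $\tau\to0$, the spectrum of the rescaled Jacobian tends to that of this submatrix together with zeros. Hence $\bar x$ is unstable for small $\tau$. The Jacobian is nonsingular for every $\tau>0$, so stability is lost through a nonzero imaginary eigenvalue. ∎

## 7. Conclusion

We showed that the tri-virus system can have stable limit cycles and chaotic attractors for every $n\ge2$, even when all healing rates equal one. Its lack of monotonicity therefore has dynamical consequences at the smallest possible size. We also showed that three nodes is the exact threshold for nonzero imaginary eigenvalues, and for the healing-rate normalization to affect local exponential stability.

Some questions remain. Our trajectories pass very close to the boundary of $\mathcal D$, and we have not estimated the size of the parameter sets involved. It would be useful to know whether moderate rates give similar behavior. We also do not know whether, on an open set of parameters, arbitrarily many viruses can persist on an attractor with only two nodes.

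## Appendix A: Proof of Lemma 1

We allow complex values of $U=(r,b)$, keeping time real. Uniform bounds will then give convergence of derivatives.

Since the entry solution converges, $Nb_*=0$. Choose $c>0$ and norms such that, for $t\ge0$,

$$\|e^{At}\|\le e^{-3ct},\qquad \|e^{Nt}\|\le1,$$

and such that every weight is at most $\omega(t)=e^{-ct}+e^{-c(T-t)}$ on $[0,T]$. For small $\delta$, on the complex convex set $\mathcal K=\{|r|\le\delta,\ |b-b_*|\le1\}$ we have

$$|F|\le c|r|+C\omega,\qquad |G|\le C(|r|+\omega).$$

Suppose that a solution stays in $\mathcal K$ on $[t_1,t]$. Gronwall's inequality and variation of constants give, for every $b'\in\ker N$,

$$|r(t)|\le e^{-2c(t-t_1)}|r(t_1)|+C\omega(t),\tag{A.1}$$

$$|b(t)-b'|\le|b(t_1)-b'|+C\big(|r(t_1)|+e^{-ct_1}+e^{-c(T-t)}\big).\tag{A.2}$$

The same bounds hold for the entry system, with $T=\infty$. The bound (A.1) holds for the exit system, with $\omega=e^{ct}$ and $t\le0$.

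*Uniqueness.* Consider two exit solutions that tend to the same point $(0,b')$ in the interior of $\mathcal K$, with $Nb'=0$. Letting $t_1\to-\infty$ in (A.1) gives $r=O(e^{ct})$ for both. They satisfy

$$r(t)=\int_{-\infty}^te^{A(t-t')}F\,dt',\qquad b(t)=b'+\int_{-\infty}^te^{N(t-t')}G\,dt'.$$

On the segment joining them at time $t$, the derivatives $\partial_rF$, $\partial_bF$, and $\partial_bG$ are $O(e^{ct})$, while $\partial_rG$ is bounded. Let $\Theta$ be the supremum of their distance on $(-\infty,-t_0]$. The first equation bounds the difference of their $r$-components by $C\Theta e^{ct}$. The second then gives the same bound for their $b$-components. Thus $\Theta\le Ce^{-ct_0}\Theta$, and $\Theta=0$ for large $t_0$.

*Uniform bounds.* Fix $t_1$ so large that $e^{-ct_1}$ is small and the entry solution from $U_0$ is very close to $(0,b_*)$ at time $t_1$. By continuous dependence, the same closeness holds for (2.2), for all large $T$ and all initial points in a complex neighborhood $\mathcal U$ of $U_0$. By (A.1) and (A.2), these solutions stay in $\mathcal K$ on $[t_1,T-t_1]$.

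Likewise, the entry solutions from $\mathcal U$ stay in $\mathcal K$ for $t\ge t_1$. Along them $r\to0$ exponentially and $G$ is integrable. So $b$ converges to some $b_U\in\ker N$ with $|b_U-b_*|\le\frac12$. As a bounded pointwise limit of holomorphic functions, $b_U$ is holomorphic in $U$.

*Convergence.* Fix $U\in\mathcal U$, and measure time from $T$. By the Arzelà–Ascoli theorem, every sequence $T\to\infty$ has a subsequence along which the solution converges, locally uniformly on $(-\infty,-t_1]$, to an exit solution.

Apply (A.1) and (A.2) with $b'=b_U$ and a starting time $t_2\ge t_1$. Let $T\to\infty$, and then let $t_2\to\infty$. The limiting solution satisfies

$$|r(t)|+|b(t)-b_U|\le Ce^{ct}.$$

This proves that the continuation exists. By uniqueness, the whole family converges to it.

The maps from $\mathcal U$ to the state at time $T-t_1$ are holomorphic and uniformly bounded. By Vitali's theorem, they converge locally uniformly with all derivatives. If the continuation of $U_0$ exists up to time $0$, smooth dependence on the remaining interval of length $t_1$ gives i)–iii), after shrinking $\mathcal U$. ∎
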